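# A short proof of the central limit theorem for a projection estimator of conditional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loubes, Marteau, Solís and Da Veiga (2011) built a second-order estimator of $\mathbb E[\mathbb E[X|Y]\mathbb E[X|Y]^\top]$ and obtained its Gaussian limit and its asymptotic mean squared error. Their setting is a bounded, compactly supported density in an ellipsoid, $o(n)$ basis functions, and a preliminary density estimator with nondegenerate marginal converging at a rate $n^{-\lambda}$, $\lambda>1/6$. We give a short, self-contained proof of both conclusions, for the same estimator in the same setting. An exact identity replaces the Taylor expansion, and one operator identity gives the bias and the variance of the quadratic correction.

## 1 Introduction

Let a response $Y\in\mathbb R$ depend on a vector $X\in\mathbb R^p$ through a few linear combinations,
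$$Y=\phi(v_1^\top X,\dots,v_K^\top X,\epsilon).$$
Sliced inverse regression (Li, 1991) looks for the span of the $v$'s by means of the matrix $\operatorname{Cov}(\mathbb E[X|Y])$. The part of this matrix that is hard to estimate is $\mathbb E[\mathbb E[X|Y]\mathbb E[X|Y]^\top]$.

Building on Laurent (1996) and Da Veiga & Gamboa (2013), Loubes, Marteau, Solís & Da Veiga (2011), hereafter LMSD, estimate each entry by an empirical mean plus a projection $U$-statistic. Their main result, Theorem 1, gives asymptotic normality and convergence of the normalized mean squared error. Its proof uses a third-order Taylor expansion, a theorem on quadratic functionals and seven lemmas. The revised version (Da Veiga, Loubes & Solís, 2014) takes the same route.

Short arguments are known for other estimators. For the diagonal entries, Dette & Han (2026, Theorem 2.4) study a cross-fitted version of the one-step correction of Doksum & Samarov (1995). They require a preliminary rate $o(n^{-1/4})$, whereas LMSD allow any exponent above $1/6$. Robins et al. (2008, 2009, 2016) treat slower rates by second-order corrections with different kernels.

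In this paper we prove Theorem 1 of LMSD for their own estimator. Their quadratic term is $\langle f,Af\rangle$, where $f$ is the density and $A$ is a bounded operator built from a preliminary estimator $\hat f$. Let $S$ be the projection on the retained basis functions and let $R=I-S$. The proof rests on two facts:
$$\text{the $U$-statistic has the kernel of }A-RAR,\qquad\text{and}\qquad A\hat f=0 .$$
Together they show that the linear part of the $U$-statistic is small as soon as $f-\hat f$ and $Rf$ are small. Hence we do not need to expand the variance in basis coefficients, or to compute a limiting variance and then show that it vanishes. These computations occupy most of the original proof.

Several ingredients come from earlier work. The estimator and the formula for the bias of its quadratic part are due to Laurent, Da Veiga & Gamboa, and LMSD. The exact first-order remainder is standard; see Dette & Han (2026, Section 2.4) for the diagonal case. Cubic remainders in product form are familiar from Robins et al. (2008, 2009). Robins et al. (2016, Section 5) bound the terms of Hoeffding's (1948) decomposition by the operator norm and the $\mathbb L^2$ norm of the kernel, as we do. The algebra of $A-RAR$ is a weighted form of that of the twicing kernels in their Section 4. Our contribution is to put the LMSD estimator in a form to which these tools apply directly.

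Section 2 gives the exact decomposition of the functional. Section 3 states the assumptions and the main theorem, and Section 4 treats quadratic functionals. The proofs are in Section 5, and two elementary lemmas are in Section 6.

## 2 Methodology

Fix $i$ and $j$. Write $x=(x_i,x_j)$ and $z=(x,y)$, and let $f$ be the density of $Z=(X_i,X_j,Y)$. We suppose that $f$ is bounded and vanishes outside a compact box $\mathcal B$. When $i=j$, read $x=x_i$ and $Z=(X_i,Y)$ throughout. We write $Pg=\int gf$. Norms and scalar products refer to Lebesgue measure on $\mathcal B$.

Let $\Omega$ be the domain of integration, a measurable set with $\operatorname{supp}f=\{f>0\}\subset\Omega\subset\mathcal B$. The basic case is $\Omega=\operatorname{supp}f=\mathcal B$. Let $\Omega_y=\{x:(x,y)\in\Omega\}$, with measure $|\Omega_y|$. The sections of measure zero form a null set, which we discard. For a function $g$ put
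$$g_Y(y)=\int_{\Omega_y}g(x,y)\,dx,\qquad m_s(g,y)=\frac1{g_Y(y)}\int_{\Omega_y}x_s\,g(x,y)\,dx,\qquad s\in\{i,j\}.$$
The quantity to be estimated is
$$T_{ij}(f)=\mathbb E\big[\mathbb E[X_i|Y]\,\mathbb E[X_j|Y]\big]=\mathbb E\big[m_i(f,Y)\,m_j(f,Y)\big].$$

An i.i.d. sample of size $n$ is split in two. The first $n_1$ observations give an estimator $\hat f$ of $f$. The others are denoted by $Z_1,\dots,Z_N$, where $N=n-n_1$, and $P_Ng=N^{-1}\sum_k g(Z_k)$. We abbreviate
$$m_s=m_s(f,\cdot),\qquad \hat m_s=m_s(\hat f,\cdot),\qquad \delta_s=m_s-\hat m_s .$$

The construction divides by $\hat f_Y$. It is nondegenerate when, for constants $\kappa,L>0$ that depend neither on $n$ nor on the sample,
$$\hat f_Y(y)\ge\kappa|\Omega_y|\quad\text{and}\quad|x_s-\hat m_s(y)|\le L,\qquad (x,y)\in\Omega,\ s\in\{i,j\}.\tag{D}$$
Section 3.1 shows how (D) is contained in the setting of LMSD. We take $L$ at least as large as the sides of $\mathcal B$, so that $|x_s-m_s(y)|\le L$ as well.

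Following LMSD, define
$$
\begin{aligned}
H_1(g,x,y)&=x_i\,m_j(g,y)+x_j\,m_i(g,y)-m_i(g,y)\,m_j(g,y),\\
H_2(\hat f,x,x',y)&=\frac{(x_i-\hat m_i(y))(x'_j-\hat m_j(y))}{\hat f_Y(y)},\\
H_3(\hat f,x,x',y)&=H_2(\hat f,x,x',y)+H_2(\hat f,x',x,y),
\end{aligned}
$$
with $H_2=0$ unless $x,x'\in\Omega_y$. Write $H=H_1(f,\cdot)$ and $\hat H=H_1(\hat f,\cdot)$, and introduce the operator
$$(Ag)(x,y)=\frac12\int H_3(\hat f,x,x',y)\,g(x',y)\,dx',\qquad g\in\mathbb L^2(\mathcal B).\tag{1}$$

**Proposition 1** (Exact decomposition of $T_{ij}$). *Under (D),*
$$T_{ij}(f)=P\hat H+\langle f,Af\rangle+\Gamma_n,\qquad \Gamma_n=P\Big[\delta_i\,\delta_j\Big(1-\frac{f_Y}{\hat f_Y}\Big)\Big].\tag{2}$$

The first two terms are the linear and quadratic terms of LMSD. The remainder is an explicit product of three estimation errors.

## 3 Main Results

### 3.1 Hypothesis and Assumptions

Let $(p_l)_{l\in D}$ be an orthonormal basis of $\mathbb L^2(\mathcal B)$. LMSD use a tensor basis, but this structure will play no role. For a fixed sequence $(c_l)$, assume that $f$ belongs to the ellipsoid
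$$\mathcal E=\Big\{\sum_{l\in D}e_lp_l:\ \sum_{l\in D}|e_l/c_l|^2\le1\Big\}.$$
The notation $a_n\approx b_n$ means that $a_n/b_n$ stays between two positive constants. The following assumptions are those of LMSD.

**Assumption 1.** The finite sets $M_n\subset D$ satisfy $\big(\sup_{l\notin M_n}|c_l|^2\big)^2\approx|M_n|/n^2$.

**Assumption 2.** There are constants $\alpha,\beta$ such that $0<\alpha\le f\le\beta$ on $\operatorname{supp}f\subset\mathcal B$.

**Assumption 3.** We have $n_1\approx n/\log n$, and $0<\alpha-\epsilon\le\hat f\le\beta+\epsilon$ on $\operatorname{supp}f$ for some $\epsilon>0$. For some $\lambda>1/6$, all $2\le q<\infty$ and all integers $t\ge1$,
$$\mathbb E\|\hat f-f\|_q^t\le C(q,t)\,n_1^{-t\lambda},$$
where $C(q,t)$ does not depend on $f\in\mathcal E$.

LMSD also require the projections associated with $M_n$ to converge strongly to the identity. We do not need this. Of the moment bounds, we use only the case $(q,t)=(3,6)$.

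**The domain of integration.** If $\Omega=\operatorname{supp}f$, and in particular if $f$ is positive on $\mathcal B$, then (D) *follows from Assumption 3*. Indeed $\hat f_Y(y)\ge(\alpha-\epsilon)|\Omega_y|$, and $\hat m_s(y)$ is an average of $x_s$ with positive weights. The support may have any shape, and $f_Y$ need not be bounded below.

One may instead integrate over all of $\mathcal B$ although the support is smaller. In that case Assumptions 1–3 do not ensure that the estimator is defined: if $f$ vanishes on a slab $\{y\in J\}$, then $\hat f_Y$ may vanish on $J$. LMSD tacitly exclude this by treating $H_2(\hat f,\cdot)$ as uniformly bounded when they apply their Theorem 3.

For a nonnegative $\hat f$, that boundedness implies (D). To see this, let $\ell_s$ be the side length of $\mathcal B$ in the direction $x_s$. Then $\ell_s/2\le\sup_x|x_s-\hat m_s(y)|\le\ell_s$, and therefore $\hat f_Y\ge\ell_i\ell_j/(4\|H_2\|_\infty)$. So (D) covers both readings of their integrals.

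### 3.2 Estimation of $T_{ij}(f)$

Write $M=M_n$ and $Z_k=(X^{(k)},Y^{(k)})$. The estimator of LMSD is
$$
\begin{aligned}
\hat T_{ij}^{(n)}=P_N\hat H
&+\frac1{N(N-1)}\sum_{l\in M}\sum_{k\ne k'}p_l(Z_k)\int p_l(x,Y^{(k')})\,H_3(\hat f,x,X^{(k')},Y^{(k')})\,dx\\
&-\frac1{N(N-1)}\sum_{l,l'\in M}\sum_{k\ne k'}p_l(Z_k)\,p_{l'}(Z_{k'})\,b_{ll'},
\end{aligned}\tag{3}
$$
where $b_{ll'}=\int p_l(x,y)\,p_{l'}(x',y)\,H_2(\hat f,x,x',y)\,dx\,dx'\,dy$.

**Theorem 1.** *Suppose that $f\in\mathcal E$, that Assumptions 1–3 hold and that $|M_n|/n\to0$. Let $\Omega$ be $\operatorname{supp}f$, or any larger domain for which (D) holds. Then*
$$n\,\mathbb E\big[(\hat T_{ij}^{(n)}-P_NH)^2\big]\longrightarrow0.\tag{4}$$
*Consequently, with $C_{ij}(f)=\operatorname{Var}H_1(f,Z)$,*
$$\sqrt n\,\big(\hat T_{ij}^{(n)}-T_{ij}(f)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,C_{ij}(f))\tag{5}$$
*and*
$$n\,\mathbb E\big[(\hat T_{ij}^{(n)}-T_{ij}(f))^2\big]\longrightarrow C_{ij}(f).\tag{6}$$

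Statements (5) and (6) are Theorem 1 of LMSD. They interpret $C_{ij}(f)$ as the efficient variance through a Cramér–Rao bound, their Theorem 2. That bound is a separate statement about the model, and we neither use nor reprove it.

The matrix version also follows from (4). Let $\hat{\boldsymbol T}^{(n)}$, $\boldsymbol T(f)$ and $\boldsymbol H_1(f)$ be the symmetric matrices with entries $\hat T^{(n)}_{ij}$, $T_{ij}(f)$ and $H_1(f,X_i,X_j,Y)$. Let $\operatorname{vech}$ list the entries on and below the diagonal.

**Corollary 1.** *Suppose that the hypotheses of Theorem 1 hold for every pair $(i,j)$, with the same split of the sample. Put $V_n=\sqrt n\operatorname{vech}(\hat{\boldsymbol T}^{(n)}-\boldsymbol T(f))$ and $\boldsymbol C(f)=\operatorname{Cov}(\operatorname{vech}\boldsymbol H_1(f))$. Then*
$$V_n\xrightarrow{\ \mathcal D\ }\mathcal N(0,\boldsymbol C(f))\qquad\text{and}\qquad\mathbb E[V_nV_n^\top]\longrightarrow\boldsymbol C(f).$$

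## 4 Estimation of quadratic functionals

In this section $A$ is any fixed bounded self-adjoint operator on $\mathbb L^2(\mathcal B)$, and $M\subset D$ is any finite set. Let $S$ be the orthogonal projection on the span of $(p_l)_{l\in M}$, and let $R=I-S$. We estimate $\theta=\langle f,Af\rangle$ by
$$\hat\theta=\frac1{N(N-1)}\sum_{k\ne k'}\sum_{l\in M}p_l(Z_k)\,(Bp_l)(Z_{k'}),\qquad B=2A-SA=(I+R)A.\tag{7}$$
For the operator (1), this will turn out to be the quadratic correction in (3).

**Theorem 2.** *Let $Z_1,\dots,Z_N$, $N\ge2$, be i.i.d. with a density $f\le\beta$ on $\mathcal B$. Then*
$$\mathbb E\big[(\hat\theta-\theta)^2\big]=\langle Rf,ARf\rangle^2+\frac4N\operatorname{Var}\big((Af-RARf)(Z_1)\big)+v,\tag{8}$$
*where*
$$0\le v\le\frac{8\beta^2\|A\|^2|M|}{N(N-1)}.$$

The only projection error in (8) is $Rf$. The corresponding bound of LMSD, their Theorem 3, also involves the projection error of $Af$. In the application this function is random and changes with $n$, so it requires a separate argument there.

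## 5 Proofs

**Proof of Proposition 1.** We have $H=x_ix_j-(x_i-m_i)(x_j-m_j)$, and likewise for $\hat H$. Subtracting gives
$$H-\hat H=\delta_i\,(x_j-\hat m_j)+\delta_j\,(x_i-m_i).\tag{9}$$
Under $P$, given $y$, the two brackets have means $\delta_j$ and $0$. Conditioning on $y$ also gives $PH=T_{ij}(f)$. Hence
$$T_{ij}(f)-P\hat H=P[\delta_i\delta_j].$$
Next, $\int(x_s-\hat m_s)f\,dx=f_Y\delta_s$, so
$$\langle f,Af\rangle=\int_{\{f_Y>0\}}\frac{(f_Y\delta_i)(f_Y\delta_j)}{\hat f_Y}\,dy=P\Big[\delta_i\delta_j\frac{f_Y}{\hat f_Y}\Big].$$
These integrals converge because $\delta_s$ and $f_Y/\hat f_Y$ are bounded under (D). The difference of the last two displays is (2). ∎

**Proof of Theorem 2.** Put $J(z,z')=\sum_{l\in M}p_l(z)(Bp_l)(z')$. Then $\hat\theta$ is the $U$-statistic with symmetric kernel $K(z,z')=\frac12\big(J(z,z')+J(z',z)\big)$. Since the $p_l$ are orthonormal and $\|B\|\le2\|A\|$,
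$$\mathbb E\,K(Z_1,Z_2)^2\le\beta^2\iint J^2=\beta^2\sum_{l\in M}\|Bp_l\|_2^2\le4\beta^2\|A\|^2|M|.$$
Integrating $J$ against $f$ gives $BSf$ in the first variable and $SB^*f$ in the second. Moreover,
$$\tfrac12(BS+SB^*)=AS+SA-SAS=A-RAR.$$
Thus $h(z)=\mathbb E\,K(z,Z_2)$ equals $(Af-RARf)(z)$, and
$$\mathbb E\,\hat\theta=\langle f,h\rangle=\theta-\langle Rf,ARf\rangle.$$
Adding the squared bias to the variance given by Lemma 2 proves (8). ∎

**Proof of Theorem 1.** We first condition on the first subsample, so that $\hat f$ and the operator $A$ of (1) are fixed. By Lemma 1, $A$ is self-adjoint and $\|A\|\le L^2/\kappa$.

The integral in the first line of (3) is $2(Ap_l)(Z_{k'})$. In the second line, $\sum_{k\ne k'}p_l(Z_k)p_{l'}(Z_{k'})$ is symmetric in $(l,l')$. We may therefore replace $b_{ll'}$ by $\frac12(b_{ll'}+b_{l'l})=\langle Ap_l,p_{l'}\rangle$, and the sum over $l'$ becomes $(SAp_l)(Z_{k'})$. Hence $\hat T^{(n)}_{ij}=P_N\hat H+\hat\theta$, with $\hat\theta$ as in (7). Proposition 1 and $PH=T_{ij}(f)$ now give
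$$\hat T_{ij}^{(n)}-P_NH=(P_N-P)(\hat H-H)+(\hat\theta-\theta)-\Gamma_n.\tag{10}$$

The first term has conditional second moment at most $P[(\hat H-H)^2]/N$. Lemma 1 bounds this quantity and $\Gamma_n$. For the middle term we use Theorem 2. Since $A\hat f=0$,
$$\operatorname{Var}\big((Af-RARf)(Z_1)\big)\le\beta\,\|A(f-\hat f)-RARf\|_2^2\le\beta\|A\|^2\big(\|\hat f-f\|_2+\|Rf\|_2\big)^2.$$
We collect the three bounds and integrate over the first subsample. With $C$ depending only on $\beta,\kappa,L$, this yields
$$\mathbb E\big[(\hat T_{ij}^{(n)}-P_NH)^2\big]\le C\left(\frac{\mathbb E\|\hat f-f\|_2^2+\|Rf\|_2^2}{N}+\|Rf\|_2^4+\frac{|M_n|}{N^2}+\mathbb E\|\hat f-f\|_3^6\right).\tag{11}$$

Since $f\in\mathcal E$, we have $\|Rf\|_2^2\le\sup_{l\notin M_n}|c_l|^2$. Assumption 1 then gives
$$n\|Rf\|_2^4=O(|M_n|/n)\to0.$$
Assumption 3 gives $N/n\to1$ and
$$n\,\mathbb E\|\hat f-f\|_3^6=O\big(n^{1-6\lambda}(\log n)^{6\lambda}\big)\to0.$$
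By Hölder's inequality, $\mathbb E\|\hat f-f\|_2^2\to0$ as well. Every term of (11) is therefore $o(1/n)$, which proves (4).

Finally, $H$ is a fixed bounded function with mean $T_{ij}(f)$. By the classical central limit theorem, $W_n=\sqrt n\,(P_NH-T_{ij}(f))$ converges in distribution to $\mathcal N(0,C_{ij}(f))$. Also $\mathbb EW_n^2=(n/N)\,C_{ij}(f)\to C_{ij}(f)$. By (4), $\sqrt n(\hat T^{(n)}_{ij}-T_{ij}(f))-W_n$ tends to $0$ in mean square. This gives (5) and (6). ∎

**Proof of Corollary 1.** Let $\boldsymbol W_n$ be the vector of the variables $W_n$ above, in the order given by $\operatorname{vech}$. It is a normalized sum of bounded, centered i.i.d. vectors. It converges in distribution to $\mathcal N(0,\boldsymbol C(f))$, and $\mathbb E[\boldsymbol W_n\boldsymbol W_n^\top]=(n/N)\,\boldsymbol C(f)$. Applying (4) to each entry gives $\mathbb E\|V_n-\boldsymbol W_n\|^2\to0$. The two claims follow from Slutsky's lemma and the Cauchy–Schwarz inequality. ∎

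## 6 Technical Results

**Lemma 1** (Deterministic bounds). *Assume (D), $f\le\beta$ and $\hat f\in\mathbb L^3(\mathcal B)$. The operator (1) is self-adjoint, $A\hat f=0$, and*
$$\|A\|\le\frac{L^2}\kappa,\qquad P\big[(\hat H-H)^2\big]\le\frac{4\beta L^4}{\kappa^2}\|\hat f-f\|_2^2,\qquad|\Gamma_n|\le\frac{\beta L^2}{\kappa^3}\|\hat f-f\|_3^3.$$

*Proof.* For a function $g$, let $\bar g(x,y)=|\Omega_y|^{-1}\int_{\Omega_y}|g(x',y)|\,dx'$ on $\Omega$, and $\bar g=0$ elsewhere. Jensen's inequality gives $\|\bar g\|_q\le\|g\|_q$ for $q\ge1$.

By (D), $|Ag|\le(L^2/\kappa)\,\bar g$, which bounds $\|A\|$. The operator is self-adjoint because $H_3$ is symmetric in $(x,x')$. It annihilates $\hat f$ because $\int_{\Omega_y}(x_s-\hat m_s)\hat f\,dx=0$.

Now put $u=f-\hat f$. Wherever $f_Y>0$,
$$\hat f_Y\,\delta_s=\int_{\Omega_y}(x_s-m_s)\,u\,dx,\qquad f_Y-\hat f_Y=\int_{\Omega_y}u\,dx.$$
By (D) it follows that, $P$-almost everywhere,
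$$|\delta_s|\le\frac L\kappa\,\bar u,\qquad\Big|1-\frac{f_Y}{\hat f_Y}\Big|\le\frac{\bar u}\kappa.$$
Hence (9) gives $|\hat H-H|\le2L^2\bar u/\kappa$, and (2) gives $|\Gamma_n|\le L^2\kappa^{-3}P[\bar u^3]$. We conclude with $P[\bar u^q]\le\beta\|u\|_q^q$ for $q=2,3$. ∎

**Lemma 2** (Hoeffding, 1948). *Let $Z_1,\dots,Z_N$, $N\ge2$, be i.i.d., and let $K$ be symmetric with $\mathbb E\,K(Z_1,Z_2)^2<\infty$. Put $h(z)=\mathbb E\,K(z,Z_2)$ and $U=\frac1{N(N-1)}\sum_{k\ne k'}K(Z_k,Z_{k'})$. Then*
$$0\le\operatorname{Var}U-\frac4N\operatorname{Var}h(Z_1)\le\frac{2\,\mathbb E\,K(Z_1,Z_2)^2}{N(N-1)}.$$

*Proof.* Let $\mu=\mathbb EU$ and $h_0=h-\mu$, and define $K_0$ by $K(z,z')=\mu+h_0(z)+h_0(z')+K_0(z,z')$. The kernel $K_0$ has conditional mean zero given either argument. So the variables $h_0(Z_k)$ and $K_0(Z_k,Z_{k'})$, $k<k'$, are centered and pairwise uncorrelated. In particular $\mathbb EK_0^2\le\mathbb EK^2$. Since
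$$U-\mu=\frac2N\sum_kh_0(Z_k)+\frac2{N(N-1)}\sum_{k<k'}K_0(Z_k,Z_{k'}),$$
we obtain $\operatorname{Var}U=\frac4N\operatorname{Var}h(Z_1)+\frac{2}{N(N-1)}\mathbb EK_0^2$. ∎
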